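# Power laws in non-exchangeable feature allocation models: every growth rate and the exact range of feature sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Benedetto, Caron and Teh introduced a feature allocation model in which a parameter $\xi$ makes the feature sizes grow sublinearly. They proved a power law for the proportion of features of each fixed size when $\xi>1-\sigma$, where $\sigma$ is the power-law index, and conjectured it for all $\xi\ge0$. In this article we prove the conjecture without moment assumptions, and show that regular variation of the Laplace exponent is necessary and sufficient. We then determine exactly the range of sizes over which the power law holds simultaneously, and the limiting error at the edge of that range. Both the range and the smoothness required of the Lévy measure change at $\xi=1$.

## 1 Introduction

A feature allocation assigns to each object a finite set of features, such as the authors of an article. The size of a feature is the number of objects that have it. In the stable Indian buffet process (Teh and Görür, 2009), the proportion of features of size $r$ converges to a limit of order $r^{-1-\sigma}$ (Broderick et al., 2012). Because this process is exchangeable, each feature size grows linearly with the number $n$ of objects.

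Di Benedetto, Caron and Teh (2020), hereafter DCT, proposed a non-exchangeable extension whose feature sizes grow like $n^{1/(1+\xi)}$. They showed that the power law survives for each fixed $r$ when $\xi>1-\sigma$, and conjectured that this restriction can be dropped. A second question is left by any limit at fixed $r$: how much of the observed size distribution follows the power law?

The aim of this article is to settle both questions. For the two families used by DCT, with $0<\sigma<1$, we show that the power law holds with vanishing relative error, simultaneously for all $r\le R_n$, if and only if

$$
R_n=o\Big(n^{\frac{\xi+\sigma}{(1+\xi)(1+\sigma)}}(\log n)^{-\frac1{1+\sigma}}\Big)\quad(0\le\xi\le1),
\qquad
R_n=o\big(n^{\frac1{1+\xi}}\big)\quad(\xi>1).
$$

Section 2 gives background and Section 3 recalls the model. The results are stated in Section 4 and applied to estimation in Section 5. Section 6 discusses related work. All proofs are in the Supplementary Material.

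## 2 Background

### 2.1 Completely random measures

Let $\rho$ be a nonzero measure on $(0,\infty)$ with $\int\min(1,\omega)\rho(d\omega)<\infty$. The completely random measure $B=\sum_j\omega_j\delta_{\theta_j}$ is built from a Poisson process $\{(\omega_j,\theta_j)\}$ on $(0,\infty)\times\mathbb R_+$ with mean measure $\rho(d\omega)d\theta$. Its Laplace exponent and tail function are

$$\psi(t)=\int(1-e^{-t\omega})\rho(d\omega),\qquad \bar\rho(x)=\rho((x,\infty)).$$

The function $\psi$ is increasing and concave, and

$$\bar\rho(1/t)\le\int\min(1,t\omega)\rho(d\omega)\le2\psi(t).\tag{1}$$

The main examples have the form

$$\rho(d\omega)=\frac{\eta}{\Gamma(1-\sigma)}\,\omega^{-1-\sigma}Q(\omega)\,d\omega.\tag{2}$$

The stable measure has $Q=1$. For $\zeta>0$, the generalised gamma process (GGP) has $Q(\omega)=e^{-\zeta\omega}$, and the transformed stable beta process (TSBP) has $Q(\omega)=e^{-\zeta\omega}\{\omega/(1-e^{-\omega})\}^{1+\sigma}$.

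### 2.2 Regular variation

Write $U\in RV_a$ if $U(xt)/U(t)\to x^a$ as $t\to\infty$ for all $x>0$. We use two standard consequences of Karamata's Tauberian theorem and the monotone density theorem (Bingham et al., 1987, Section 1.7).

**(T1)** Let $U$ be continuous and increasing with $U(0)=0$, and suppose $\widehat U(s)=\int_0^\infty e^{-st}dU(t)$ is finite for $s>0$. For $a\ge0$, $U\in RV_a$ if and only if $t\mapsto\widehat U(1/t)$ is in $RV_a$.

**(T2)** If $\psi(t)\sim\eta t^\sigma/\sigma$ as $t\to\infty$, with $0<\sigma<1$, then $\bar\rho(x)\sim\eta x^{-\sigma}/(\sigma\Gamma(1-\sigma))$ as $x\to0$. If $\rho$ also has a monotone density, that density is equivalent to $\eta x^{-1-\sigma}/\Gamma(1-\sigma)$.

## 3 Non-exchangeable feature allocation model

Fix $\xi\ge0$. Put $T_0=Y_0=0$ and, for $n\ge1$,

$$T_n=n^{1/(1+\xi)},\qquad Y_n=n^{\xi/(1+\xi)},\qquad\Delta_n=T_n-T_{n-1}.$$

In the model of DCT, object $i$ has feature $j$ when $z_{ij}=1$. Given $B$, these variables are independent, with

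$$z_{ij}\sim\mathrm{Ber}\big(1-\exp(-\omega_j\Delta_i\mathbf 1_{\theta_j\le Y_i})\big).$$

When $\xi=0$ we assume that $\rho$ has infinite mass, so that the number of observed features diverges. The TSBP with $\xi=0$ gives the stable Indian buffet process.

## 4 Asymptotic Properties

### 4.1 Notations

Let $m_{n,j}=\sum_{i\le n}z_{ij}$. For $r\ge1$, let $K_{n,r}=\#\{j:m_{n,j}=r\}$, and put $K_n=\sum_{r\ge1}K_{n,r}$. For $\sigma\in[0,1]$, let $p_\sigma(r)$ be the coefficient of $s^r$ in $1-(1-s)^\sigma$. When $0<\sigma<1$,

$$p_\sigma(r)=\frac{\sigma\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}\sim\frac{\sigma}{\Gamma(1-\sigma)}r^{-1-\sigma}\qquad(r\to\infty).$$

Let $V$ have the $\mathrm{Beta}(1,\xi)$ distribution, with $V=1$ if $\xi=0$, and set

$$\phi(t)=\mathbb E\psi(tV),\qquad \gamma=\mathbb EV^\sigma=\frac{\Gamma(1+\xi)\Gamma(1+\sigma)}{\Gamma(1+\xi+\sigma)}.$$

### 4.2 Asymptotic properties when $r$ is fixed

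Proposition 5 of DCT gives $K_{n,r}/K_n\to p_\sigma(r)$ almost surely when $\xi>1-\sigma$ and $\psi(t)\sim\eta t^\sigma/\sigma$, or $\psi(t)\sim\eta\log t$ if $\sigma=0$. Its proof also uses $\int\omega^2\rho(d\omega)<\infty$. Our first result contains their conjecture and a converse.

**Proposition 1 (power law for every $\xi$).** *Let $\xi\ge0$ and $\sigma\in[0,1]$. The following are equivalent.*

1. *$\psi\in RV_\sigma$.*
2. *Almost surely, $K_{n,r}/K_n\to p_\sigma(r)$ for every $r\ge1$.*
3. *$K_{n,1}/K_n\to\sigma$ in probability.*

*When they hold, $K_n\sim\gamma Y_n\psi(T_n)$ almost surely.*

### 4.3 Asymptotic properties when $r$ grows with $n$

We now take the power-law hypothesis of DCT:

**(A1)** $\psi(t)\sim\eta t^\sigma/\sigma$ as $t\to\infty$, with $\eta>0$ and $0<\sigma<1$.

For $\xi>0$, $\phi$ is the Laplace exponent of the Lévy density

$$h(x)=\xi\int_{(x,\infty)}(1-x/\omega)^{\xi-1}\omega^{-1}\rho(d\omega).\tag{3}$$

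For $\xi=0$, we require $\rho$ to have a density and call it $h$. Put

$$H(x)=\frac{\Gamma(1-\sigma)}{\gamma\eta}x^{1+\sigma}h(x),\qquad H(0)=1.$$

**(A2)** $H(x)\to1$ as $x\to0$.

Proposition 4 shows that (A2) follows from (A1) when $\xi\ge1$, and cannot be omitted when $\xi<1$. For the measures (2), a change of variable gives

$$H(x)=\mathbb EQ(x/W),\qquad W\sim\mathrm{Beta}(1+\sigma,\xi),\tag{4}$$

with $W=1$ if $\xi=0$. Hence (A2) holds for all three examples and every $\xi$.

The largest relative error of the power law up to size $R$, and the first missing size, are

$$D_n(R)=\max_{1\le r\le R}\left|\frac{K_{n,r}}{K_n\,p_\sigma(r)}-1\right|,\qquad G_n=\min\{r\ge1:K_{n,r}=0\}.$$

Define

$$\bar K_n=\frac{\gamma\eta}{\sigma}n^{\frac{\xi+\sigma}{1+\xi}},\qquad 
s_n=\left(\frac{\sigma(1+\sigma)}{\Gamma(1-\sigma)}\,\frac{\bar K_n}{\log\bar K_n}\right)^{\frac1{1+\sigma}}.$$

Let $J(d)=(1+d)\log(1+d)-d$, and let $J^{-1}$ be its inverse on $[0,\infty)$. We distinguish two cases.

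- **Case I:** $\xi\le1$, or $\rho$ is stable.
- **Case II:** $\xi>1$ and $\rho$ is not stable.

**Proposition 2 (error at the critical scale).** *Assume (A1) and (A2), and fix $c>0$.*

*(a) In Case I, $D_n(cs_n)\to J^{-1}(c^{1+\sigma})$ and $G_n/s_n\to1$ in probability. Almost surely,*

$$\liminf_nD_n(cs_n)=J^{-1}(c^{1+\sigma}),\qquad\limsup_nD_n(cs_n)=J^{-1}(2c^{1+\sigma}),$$

$$\liminf_nG_n/s_n=2^{-1/(1+\sigma)},\qquad\limsup_nG_n/s_n=1.$$

*(b) In Case II, $H$ is continuous and, almost surely,*

$$\max_{1\le r\le cT_n}\left|\frac{K_{n,r}}{K_n\,p_\sigma(r)}-H(r/T_n)\right|\to0.$$

*In particular, $D_n(cT_n)\to\max_{0\le x\le c}|H(x)-1|$ almost surely.*

Thus the power law ends because of sampling noise in Case I, and because of the shape of $\rho$ in Case II. This determines its range.

**Proposition 3 (exact range of the power law).** *Assume (A1) and (A2), and let $R_n\ge1$ be deterministic. Then $D_n(R_n)\to0$ almost surely if and only if it does so in probability, and this holds if and only if*

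$$R_n=o(s_n)\quad\text{in Case I},\qquad \limsup_nR_n/T_n\le x_0\quad\text{in Case II}.$$

*In Case II, $x_0=\inf\{x>0:H(x)\ne1\}$ is finite, and $x_0=0$ for the GGP and the TSBP.*

To describe the role of (A2), consider the Hölder condition

$$\rho\big((x,(1+\delta)x]\big)\le C\delta^\alpha x^{-\sigma}\qquad\text{for all }x,\delta\in(0,1].\tag{5}$$

**Proposition 4 (smoothness of the Lévy measure).**

*(a) If $\xi\ge1$, then (A1) implies (A2).*

*(b) If $0<\xi<1$, then (A1) and (5) for some $\alpha>1-\xi$ imply (A2).*

*(c) Let $0\le\xi<1$ and $0<\sigma<1$, and let $R_n\to\infty$ arbitrarily slowly. There is a Lévy density with all moments of order at least one finite, satisfying (A1) and (5) with $\alpha=1-\xi$, for which $D_n(R_n)$ does not tend to zero in probability.*

For $\xi\ge1$, Propositions 2 and 3 therefore need only (A1), and apply even to purely atomic $\rho$. For $0<\xi<1$, the Hölder exponent $1-\xi$ is critical.

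## 5 Inference

With $M_n=\max_jm_{n,j}$, DCT use the estimators

$$\hat\sigma=K_{n,1}/K_n,\qquad\hat\xi=\log n/\log M_n-1.$$

By Proposition 1, $\hat\sigma$ is strongly consistent exactly when $\psi\in RV_\sigma$, whatever the value of $\xi$. For $\xi>0$, Proposition 3 of DCT gives $m_{n,j}\sim\omega_jT_n$ almost surely for each fixed $j$. The estimator $\hat\xi$ requires control of all features at once.

**Proposition 5 (largest feature).** *Let $\xi>0$. Then $M_n/n\to0$ almost surely if and only if $\int_1^\infty\omega\,\rho(d\omega)<\infty$. Moreover, $\hat\xi\to\xi$ almost surely if and only if $\int_1^\infty\omega^p\rho(d\omega)<\infty$ for every $p\ge1$.*

## 6 Discussion

The closest results are those of DCT and of Di Benedetto et al. (2017), who prove the fixed-$r$ law for a continuous-time partition model with two finite moments. Like DCT, we compare the Bernoulli counts with that model's Poisson counts. Their absolute error bound has order $n^{1/(1+\xi)}$, which causes the restriction $\xi+\sigma>1$. Lemma 2 replaces it with a relative bound that is uniform in $r$. For $\xi=0$ the fixed-$r$ law is known (Broderick et al., 2012). The use of cumulative counts and Tauberian theorems follows Karlin (1967) and Gnedin et al. (2007).

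For exchangeable partitions, counts at prescribed growing sizes have been studied by Buraczewski et al. (2020), Banderier et al. (2024) and Garza and Wang (2026). The threshold there is $n^{\sigma/(1+\sigma)}$. Garza and Wang identify $n/r$ as the time scale on which the count at size $r$ fluctuates, and the same scale produces the factor $2$ in Proposition 2. They also impose a rate of convergence in the regular variation hypothesis. Our example at $\xi=0$ shows that some extra hypothesis is needed, so we do not use Lemma 3.3 of the arXiv version of Buraczewski et al., which is stated without one.

For preferential attachment trees, Brightwell and Luczak (2012) prove simultaneous concentration of degree counts in a range that is optimal up to a logarithmic factor. Krapivsky and Redner (2013) locate the first missing degree in growing networks by an independent-Poisson heuristic. That calculation underlies the convergence in probability in Proposition 2(a). The almost sure limits require, in addition, control of the dependence between sample sizes.

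# Supplementary Material

We first estimate the expected counts and then prove the propositions. We write $T=T_n$ and $Y=Y_n$, so that $TY=n$. The letter $C$ denotes positive constants that do not depend on $n$ or $r$.

## 7 Expected feature counts

The marked points $(\omega_j,\theta_j,(z_{ij})_{i\ge1})$ form a Poisson process. Let $\nu$ be its mean measure, and drop the index $j$ for a generic point. For fixed $n$, the $K_{n,r}$ are independent Poisson variables with means $\mu_{n,r}=\nu(m_n=r)$.

By concavity, $\Delta_k$ is nonincreasing, $\Delta_1=1$, and

$$\frac1{(1+\xi)Y_k}\le\Delta_k\le\frac1{Y_k},\qquad Y_k-Y_{k-1}\le\frac{Y_k}{k}.\tag{6}$$

For $\theta\in(0,Y)$, let $i=\min\{k\ge1:\theta\le Y_k\}$ and $L=T-T_{i-1}$. Put $v=1-\theta^{1/\xi}/T$, with $v=1$ if $\xi=0$. Then $i$ and $L$ are functions of $v$, and

$$vT\le L\le\min(T,vT+\Delta_i).\tag{7}$$

When $\theta$ is uniform on $(0,Y)$, $v$ has the law of $V$. By (6), each value of $i$ exceeding $\lceil n/2\rceil$ then has probability at most $2/n$.

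Given $\omega$, let $\beta_k$ be independent Bernoulli variables with means $q_k=1-e^{-\omega\Delta_k}$, and let $S_i=\sum_{k=i}^n\beta_k$. Write $\pi_r(x)=e^{-x}x^r/r!$ and

$$f=\Pr(S_i=r),\qquad g=\pi_r(\omega Tv).$$

With $\mathbb E_v$ denoting the average over $v$, we have $\mu_{n,r}=Y\int\mathbb E_vf\,\rho(d\omega)$. Define

$$\lambda_{n,r}=Y\int\mathbb E_vg\,\rho(d\omega),\qquad w_{n,r}=\frac{Y\psi(T/r)}{r}.$$

**Lemma 1 (basic bounds).**

*(a) Both $f$ and $g$ are at most $\min\{1,\ \omega T/r,\ (e\omega L/r)^r\}$.*

*(b) If $8(1+\xi)r/T\le u\le Y$, then, with $C$ depending only on $\xi$,*

$$Y\int_{(u,\infty)}\mathbb E_v(f+g)\,\rho(d\omega)\le\frac{CY\bar\rho(u)}{uT}.$$

*(c) $\nu(m_n=r,\ z_n=1)\le(r/n)(2\mu_{n,r}+4w_{n,r})$.*

*Proof.* (a) Markov's inequality gives the bound $\omega T/r$. A union bound over sets of $r$ successes gives $f\le(\omega L)^r/r!$, and the same bound holds for $g$. Finally, $r!\ge(r/e)^r$.

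(b) Let $\omega>u$. By (6), $nq_n\ge uT/(2(1+\xi))\ge4r$. If $i\le\lceil n/2\rceil$, then $\mathbb ES_i\ge nq_n/2\ge2r$, and Chebyshev's inequality gives $f\le8/(nq_n)$.

For larger $i$, observe that the events $\{\beta_{i-1}=1,S_i=r\}$, $2\le i\le n$, are disjoint: each locates the $(r+1)$th success counted backwards from $n$. Since $q_{i-1}\ge q_n$, we obtain $\sum_{i=2}^n\Pr(S_i=r)\le1/q_n$. Hence $\mathbb E_vf\le10/(nq_n)\le C/(uT)$.

For $v\ge1/2$, Chebyshev's inequality gives $g\le8/(uT)$. On $(0,1/2)$ the density of $V$ is at most $2\xi$, and $\int_0^\infty\pi_r(\omega Tv)dv=1/(\omega T)$. Thus $\mathbb E_vg\le C/(uT)$. Integrating over $\omega$ proves (b).

(c) For $i\le k\le n$, the inequality $q_n\le q_k$ implies $\Pr(\beta_n=1,S_i=r)\le\Pr(\beta_k=1,S_i=r)$. Summing over $k$ gives

$$(n-i+1)\Pr(\beta_n=1,S_i=r)\le r\Pr(S_i=r).$$

The indices $i\le\lceil n/2\rceil$ therefore contribute at most $2r\mu_{n,r}/n$. For the other indices,

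$$\Pr(\beta_n=1,S_i=r)\le\Pr(\beta_{i-1}=1,\ S_i-\beta_n=r-1).$$

The events on the right are disjoint and contained in $\{S_1\ge r\}$, which has probability at most $\min(1,\omega T/r)$. By (1), these indices contribute at most $4Y\psi(T/r)/n$. ∎

**Lemma 2 (relative Poisson approximation).** *Suppose that one of the following holds:*

- *(i) $R_n^2\sum_{k\le n}\Delta_k^2=o(T^2)$;*
- *(ii) $\xi>1$ and $R_n=O(T)$;*
- *(iii) $\rho$ is stable and $R_n=o(n)$.*

*Then*

$$\max_{1\le r\le R_n}\frac{|\mu_{n,r}-\lambda_{n,r}|}{\lambda_{n,r}+w_{n,r}}\to0.$$

*Proof.* In each case $R_n=o(n)$. Fix $\Lambda\ge12(1+\xi)$ and take $n$ large. We split the integrals defining $\mu_{n,r}$ and $\lambda_{n,r}$. The constants $C$ below do not depend on $\Lambda$.

*Large weights.* By Lemma 1(b) and (1), the region $\omega>\Lambda r/T$ contributes at most $Cw_{n,r}/\Lambda$ to either integral.

*Recent features.* If $\omega\le\Lambda r/T$ and $v\le\Lambda^{-2}$, then $L\le2T/\Lambda^2$. Lemma 1(a) gives

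$$f,g\le(2e/\Lambda)^r\min(1,\omega T/r).$$

Since $r(2e/\Lambda)^r\le2e/\Lambda$, this region also contributes at most $Cw_{n,r}/\Lambda$.

*The remaining region, under (i) or (ii).* Under (i), put $i_n=0$. Under (ii), we have $R_n=o(Y)$ and $\sum_k\Delta_k^2<\infty$, and we choose $i_n\to\infty$ with $Y_{i_n}R_n/Y\to0$. In both cases,

$$a_n=\sum_{k=i_n+1}^n\Delta_k^2\qquad\text{satisfies}\qquad\delta_n:=R_n\sqrt{a_n}/T\to0.$$

By Lemma 1(a), the indices $i\le i_n$ contribute at most $2Y_{i_n}\psi(T/r)=o(w_{n,r})$.

Now let $i>i_n$, $\omega\le\Lambda r/T$ and $v>\Lambda^{-2}$. Then $\omega\Delta_k\le\Lambda\delta_n\le1$ for $i\le k\le n$. With $\mathsf e_r$ the elementary symmetric polynomial of degree $r$,

$$f=e^{-\omega L}\,\mathsf e_r\big(e^{\omega\Delta_k}-1:\ i\le k\le n\big).$$

Using $e^x-1\le x+x^2$ on $[0,1]$, we obtain

$$f\le e^{-\omega L}\frac{(\omega L+\omega^2a_n)^r}{r!}\le\pi_r(\omega L)\,e^{\Lambda^3\delta_n^2}.$$

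For a lower bound, note that $r!\,\mathsf e_r(\Delta_k/L:i\le k\le n)$ is the probability that $r$ independent draws from the distribution $(\Delta_k/L)$ are distinct. This is at least $1-r^2a_n/L^2$. Since $e^x-1\ge x$,

$$f\ge\pi_r(\omega L)(1-\Lambda^4\delta_n^2).$$

Finally, (7) gives $e^{-\Lambda\delta_n}\le\pi_r(\omega L)/g\le e^{\Lambda^2\delta_n}$. Thus $f/g\to1$ uniformly on this region.

*The remaining region, under (iii).* The first two regions cover $v\le\Lambda^{-2}$, so fix $v>\Lambda^{-2}$ and integrate over all $\omega$. Represent $S_i$ as the number of independent exponential clocks, with rates $\Delta_i,\dots,\Delta_n$, that ring by time $\omega$. Any $r$ of these rates sum to at most $T_r=o(T)$. Hence there are more than $r$ clocks, and $\int f\,d\rho$ is the expected $\rho$-mass of the interval between the $r$th and $(r+1)$th rings.

Given the order of the rings, the first $r+1$ spacings are independent exponentials with rates in $[L-T_r,L]$. These rates are within a factor $b$ of $vT$, where $b\to1$ uniformly. Replacing them all by $vT$ gives $\int g\,d\rho$. The mass $\rho([x,x+y))$ is proportional to $y\int_0^1(x+ty)^{-1-\sigma}dt$, so rescaling each spacing by a factor in $[1/b,b]$ changes it by a factor in $[b^{-2-\sigma},b^{2+\sigma}]$. The ratio of the two integrals therefore tends to one uniformly.

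In all cases, $|\mu_{n,r}-\lambda_{n,r}|\le(C/\Lambda+o(1))w_{n,r}+o(1)\lambda_{n,r}$ uniformly in $r\le R_n$. Let $\Lambda\to\infty$. ∎

Under (A1), write $\bar K_{n,r}=\bar K_np_\sigma(r)$.

**Lemma 3 (means up to the critical scale).** *Assume (A1) and (A2), and fix $c>0$. In Case I, $\mu_{n,r}/\bar K_{n,r}\to1$ uniformly for $r\le cs_n$. In Case II, $H$ is continuous and $\mu_{n,r}/\bar K_{n,r}-H(r/T)\to0$ uniformly for $r\le cT$. The same limits hold for $\lambda_{n,r}$, and $w_{n,r}\le C\bar K_{n,r}$ in these ranges.*

*Proof.* Let $X_r$ have the $\mathrm{Gamma}(r-\sigma,1)$ distribution. Substituting the definition of $H$ gives

$$\lambda_{n,r}=Y\int_0^\infty\pi_r(Tx)h(x)\,dx=\bar K_{n,r}\,\mathbb EH(X_r/T).\tag{8}$$

If $\rho$ is stable, then $H=1$, $w_{n,r}\le C\bar K_{n,r}$ for all $r$, and $s_n=o(n)$. Lemma 2(iii) finishes this case.

Otherwise, Lemma 2(ii) applies when $\xi>1$. When $\xi\le1$, (6) gives

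$$\frac{s_n^2}{T^2}\sum_{k\le n}\Delta_k^2\le
\begin{cases}
Cs_n^2/n\le Cn^{-\frac{(1-\xi)(1-\sigma)}{(1+\xi)(1+\sigma)}},&\xi<1,\\[2pt]
C(\log n)^{1-2/(1+\sigma)},&\xi=1.
\end{cases}$$

So Lemma 2(i) applies, and $s_n=o(T)$. In both cases $r=O(T)$, and (A1) gives $w_{n,r}\le C\bar K_{n,r}$. It remains to evaluate (8).

We have $\pi_r(y)\le2^re^{-y/2}$, $\int_\delta^\infty h\le\bar\rho(\delta)$ and $\bar K_{n,r}\ge Y/(CT)$. Therefore

$$\mathbb E\big[H(X_r/T);\,X_r/T>\delta\big]\le CT\bar\rho(\delta)\,2^re^{-\delta T/2}.\tag{9}$$

Also $\mathbb E(X_r/T-r/T)^2\le C/T$. If $\xi\le1$, then $r=o(T)$, so (9) tends to zero for every $\delta>0$, and (A2) gives the result.

If $\xi>1$, take $\delta=2c$, so that (9) again tends to zero. By (3), dominated convergence and (A2), $H$ is continuous on $[0,\infty)$. Its uniform continuity on $[0,2c]$ gives the result. ∎

## 8 Proofs

### 8.1 Proof of Proposition 1

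We begin with a limit valid for every $\rho$. Concavity gives $\psi(t)/(1+\xi)\le\phi(t)\le\psi(t)$ and, with (7),

$$0\le\psi(L)-\psi(Tv)\le\psi(T)\min\{1,(Tv)^{-1}\}.$$

By dominated convergence, $\mathbb EK_n=Y\,\mathbb E_v\psi(L)\sim Y\phi(T)\to\infty$.

For fixed $r$, the variables $\#\{j:m_{n,j}\ge r\}$ count Poisson points in sets that increase with $n$. They therefore have the joint law of a unit-rate Poisson process evaluated at their means, which are at most $\mathbb EK_n$. By the strong law, they differ from their means by $o(\mathbb EK_n)$ almost surely.

Take differences in $r$ and apply Lemma 2(i), which holds for constant $R_n$ because $\sum_{k\le n}\Delta_k^2\le T$. Since $\lambda_{n,r}+w_{n,r}\le CY\phi(T)$, we obtain, almost surely,

$$K_n\sim Y\phi(T),\qquad\frac{K_{n,r}}{K_n}-\frac{\lambda_{n,r}}{Y\phi(T)}\to0.\tag{10}$$

Suppose that $\psi\in RV_\sigma$. Dominated convergence gives $\phi\sim\gamma\psi$, which proves the formula for $K_n$. For $0\le s<1$,

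$$\sum_{r\ge1}s^r\frac{\lambda_{n,r}}{Y\phi(T)}=1-\frac{\phi((1-s)T)}{\phi(T)}\to1-(1-s)^\sigma.$$

The continuity theorem for generating functions and (10) give statement 2, which implies statement 3.

Suppose that statement 3 holds. Since $\lambda_{n,1}=YT\phi'(T)$, (10) gives $T_n\phi'(T_n)/\phi(T_n)\to\sigma$. The function $\phi'/\phi$ is nonincreasing and $T_{n+1}/T_n\to1$, so $t\phi'(t)/\phi(t)\to\sigma$. Integration shows that $\phi\in RV_\sigma$. This finishes the proof when $\xi=0$. When $\xi>0$,

$$U(t):=t^\xi\phi(t)=\int_0^t\psi(t-b)\,\xi b^{\xi-1}db,\qquad\text{so}\qquad\widehat U(s)=\Gamma(1+\xi)s^{-\xi}\widehat\psi(s).\tag{11}$$

Applying (T1) to $U$ and then to $\psi$ gives $\psi\in RV_\sigma$. ∎

### 8.2 Proof of Proposition 2

By Proposition 1, $K_n/\bar K_n\to1$ almost surely. We may therefore replace $K_np_\sigma(r)$ by $\bar K_{n,r}$ throughout.

**Part (a).** Fix $d\in\{-1\}\cup(0,\infty)$, set $J(-1)=1$, and put $\tau=J(d)c^{-1-\sigma}$. For $d>0$, let $\mathcal E_n$ be the event that $|K_{n,r}/\bar K_{n,r}-1|\ge d$ for some $r\le cs_n$. For $d=-1$, let $\mathcal E_n=\{G_n\le cs_n\}$. We prove four claims.

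1. If $\tau>1$, then $\Pr(\mathcal E_n)\to0$.
2. If $\tau<1$, then almost surely $\mathcal E_n$ occurs for all large $n$.
3. If $\tau>2$, then almost surely $\mathcal E_n$ occurs only finitely often.
4. If $\tau<2$, then almost surely $\mathcal E_n$ occurs infinitely often.

Varying $d>0$ then gives the assertions on $D_n$, and varying $c$ with $d=-1$ gives those on $G_n$. For $\liminf D_n(cs_n)$ and $\limsup G_n/s_n$, we also use that convergence in probability gives an almost surely convergent subsequence.

*Single-count estimates.* The sequence $s_n$ is regularly varying with index in $(0,1)$ and is eventually increasing. The quantity $\bar K_{n,r}$ decreases in $r$, and for each $x>0$,

$$\bar K_{n,\lfloor xs_n\rfloor}\sim x^{-1-\sigma}\log s_n.\tag{12}$$

A Poisson variable $X$ with mean $\mu$ satisfies $\Pr(X=0)=e^{-\mu}$ and the Chernoff bound $\Pr(|X-\mu|\ge t\mu)\le2e^{-\mu J(t)}$ for $t>0$. With (12) and the continuity of $J$, this gives the following.

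**(U)** For each $\tau'<\tau$ there is $\varepsilon>0$ such that the following holds for large $n$ and all $r\le(1+\varepsilon)cs_n$. If $X$ is Poisson and $|\mathbb EX/\bar K_{n,r}-1|\le\varepsilon$, then the event $\{|X/\bar K_{n,r}-1|\ge d-\varepsilon\}$ has probability at most $s_n^{-\tau'}$. When $d=-1$, the event is replaced by $\{X=0\}$.

For a lower bound, fix $0<c_0<c$ and put $\tau_0=J(d)c_0^{-1-\sigma}$. For $c_0s_n\le r\le cs_n$, the event

$$\mathcal F_{n,r}=\{K_{n,r}=\lceil(1+d)\bar K_{n,r}\rceil\}$$

is contained in $\mathcal E_n$. Lemma 3, Stirling's formula and (12) give, uniformly in these $r$,

$$\Pr(\mathcal F_{n,r})=\exp\{-\bar K_{n,r}(J(d)+o(1))\}\ge s_n^{-\tau_0+o(1)}.\tag{13}$$

*Claim 1.* Apply Lemma 3, (U) with $\tau'>1$, and a union bound.

*Claim 2.* Choose $c_0$ so that $\tau_0<1$. Independence in $r$ and (13) give $\Pr(\mathcal E_n^c)\le\exp(-s_n^{1-\tau_0+o(1)})$, which is summable.

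*Claim 3.* Choose $\tau'\in(2,\tau)$ and $\varepsilon$ as in (U). Cover the large integers by consecutive blocks $[n,n']$ with $n'=n+\lceil\delta n/s_n\rceil$, where $\delta>0$ will be small. For every $l$ in a block, $X_r^-\le K_{l,r}\le X_r^+$, where

$$X_r^-=\#\{j:m_{n,j}=m_{n',j}=r\},\qquad X_r^+=\#\{j:m_{n,j}\le r\le m_{n',j}\}.$$

Both variables are Poisson. Put $F_r=\nu(m_n<r\le m_{n'})$. Then

$$\mu_{n,r}-F_{r+1}\le\mathbb EX_r^-\le\mathbb EX_r^+=\mu_{n,r}+F_r.$$

Uniformly on the block, $\bar K_l\sim\bar K_n$ and $s_l\sim s_n$. For $r\le cs_{n'}+1$, Lemmas 1(c) and 3 give

$$F_r=\sum_{l=n+1}^{n'}\nu(m_l=r,z_l=1)\le C(n'-n)\frac rn\bar K_{n,r}\le C\delta\bar K_{n,r}$$

for large $n$, with $C$ independent of $\delta$. Thus (U) applies to $X_r^\pm$ once $\delta$ is small enough.

If $\mathcal E_l$ occurs in the block, the event in (U) occurs for $X_r^-$ or $X_r^+$, for some $r\le cs_{n'}$. This has probability at most $Cs_n^{1-\tau'}$. There are $O(s_N)$ blocks starting in $[N,2N)$, so their total probability is $O(s_N^{2-\tau'})$. This is summable over $N=2^k$, and the Borel–Cantelli lemma applies.

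*Claim 4.* Choose $c_0$ and $\varepsilon\in(0,1)$ with $\tau_0+\varepsilon<2$. In $[N,2N)$ take the grid starting at $N$ with spacing $\lceil Ns_N^{\varepsilon-1}\rceil$. Let $Z_N$ count the pairs $(n,r)$, with $n$ in the grid and $c_0s_n\le r\le cs_n$, for which $\mathcal F_{n,r}$ occurs. By (13),

$$\mathbb EZ_N\ge s_N^{2-\varepsilon-\tau_0+o(1)}.$$

Distinct events with the same $n$ are independent. For two pairs $(n,r)$ and $(n',r')$ with $n<n'$, we bound $\kappa=\nu(m_n=r,m_{n'}=r')$ by splitting according to $\omega$.

- Weights $\omega\le r/(2eT)$ contribute at most $C2^{-r}Y\psi(T)\le Cn2^{-r}$, by Lemma 1(a) and (1).
- Weights $\omega>Y$ contribute at most $C/T$, by Lemma 1(b) with $u=Y$.
- For the other weights, $\omega\Delta_k\le1$ for $k\ge n$. Given $\omega$ and $\theta\le Y$, the increment $m_{n'}-m_n$ is independent of $m_n$. Its variance is at least $\omega(T_{n'}-T_n)/(2e)\ge s_N^\varepsilon/C$.

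Any sum $S$ of independent Bernoulli variables satisfies $|\mathbb Ee^{\mathrm itS}|\le e^{-(1-\cos t)\operatorname{Var}S}$. Fourier inversion then gives $\max_k\Pr(S=k)\le C(\operatorname{Var}S)^{-1/2}$. The third group of weights therefore contributes at most $C\mu_{n,r}s_N^{-\varepsilon/2}$. As $\mu_{n,r}=O(\log N)$, there is $b>0$ such that $\kappa\le N^{-b}$ for all such pairs and all large $N$.

Write $\mu=\mu_{n,r}$ and $\mu'=\mu_{n',r'}$, and let $a,a'$ be the values prescribed by the two events. The two counts are sums of a common Poisson variable of mean $\kappa$ and separate Poisson variables of means $\mu-\kappa$ and $\mu'-\kappa$, all independent. For $0\le k\le a$,

$$\pi_{a-k}(\mu-\kappa)\le e^\kappa(a/\mu)^k\pi_a(\mu).$$

Summing over the value $k$ of the common variable gives

$$\frac{\Pr(\mathcal F_{n,r}\cap\mathcal F_{n',r'})}{\Pr(\mathcal F_{n,r})\Pr(\mathcal F_{n',r'})}\le\exp\Big\{\kappa\Big(1+\frac{aa'}{\mu\mu'}\Big)\Big\}\le1+CN^{-b}.$$

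By Chebyshev's inequality, $\Pr(Z_N=0)\le1/\mathbb EZ_N+CN^{-b}$. This is summable over $N=2^k$, which proves Claim 4.

**Part (b).** For $r\le cT$, we have $\bar K_{n,r}\ge T^{\xi-1}/C$ and, by Lemma 3, $\mu_{n,r}\le C\bar K_{n,r}$. Bernstein's inequality for Poisson variables gives, for each $\varepsilon>0$,

$$\Pr\Big(\max_{r\le cT}\frac{|K_{n,r}-\mu_{n,r}|}{\bar K_{n,r}}>\varepsilon\Big)\le2cT\exp(-T^{\xi-1}/C_\varepsilon).$$

This is summable in $n$. The Borel–Cantelli lemma and Lemma 3 complete the proof. ∎

### 8.3 Proof of Proposition 3

The function $D_n(R)$ is nondecreasing in $R$. Consider Case I. If $R_n=o(s_n)$, then almost surely $\limsup D_n(R_n)\le J^{-1}(2c^{1+\sigma})$ for every rational $c>0$, so $D_n(R_n)\to0$. Otherwise, $R_n\ge cs_n$ along a subsequence for some $c>0$, and Proposition 2(a) excludes convergence to zero in probability.

Case II follows in the same way from Proposition 2(b), since $\max_{[0,c]}|H-1|$ is continuous in $c$ and vanishes exactly when $c\le x_0$. If $x_0=\infty$, then $\phi(t)=\gamma\eta t^\sigma/\sigma$. By (11) and uniqueness of Laplace transforms, $\rho$ would be stable, which Case II excludes.

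For the GGP, $Q<1$, so (4) gives $H(x)<1$ for all $x>0$. For the TSBP,

$$Q(\omega)=e^{a\omega}\Big(\frac{\omega/2}{\sinh(\omega/2)}\Big)^{1+\sigma},\qquad a=\frac{1+\sigma}2-\zeta.$$

If $a\le0$, again $Q<1$. If $a>0$, use $|Q(\omega)-1|\le C\omega$ and $\mathbb EW^{-1}<\infty$. Dominated convergence in (4) gives $(H(x)-1)/x\to a\,\mathbb EW^{-1}>0$ as $x\to0$. In every case $x_0=0$. ∎

### 8.4 Proof of Proposition 4

(a) For $\xi\ge1$, the density (3) is nonincreasing. Its Laplace exponent satisfies $\phi(t)\sim\gamma\eta t^\sigma/\sigma$, so (T2) gives (A2).

(b) Put $\rho_x(A)=x^\sigma\rho(xA)$. Then

$$x^{1+\sigma}h(x)=\xi\int_{(1,\infty)}(1-1/u)^{\xi-1}u^{-1}\rho_x(du).$$

By (T2), as $x\to0$ the measure $\rho_x$ converges weakly to the stable measure on each interval $(1+2^{-l},\infty)$, where the integrand is bounded and continuous. By (5), the interval $(1,1+2^{-l}]$ contributes at most $C\sum_{k\ge l}2^{k(1-\xi-\alpha)}$, uniformly for $x\le1$. This tends to zero as $l\to\infty$. The limit is therefore the value for the stable measure, $\gamma\eta/\Gamma(1-\sigma)$.

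(c) For $k\ge2$, put $x_k=k^2/T_{n_k}$, where the integers $n_k$ increase so quickly that

$$k^2\le\min(R_{n_k},\log n_k),\qquad x_2\le1,\qquad x_{k+1}\le x_k/4.$$

Let $\rho_k$ be uniform on $[x_k,(1+1/k)x_k]$, with total mass $k^{\xi-1}x_k^{-\sigma}$. Let $\rho$ be a GGP Lévy measure plus $\sum_k\rho_k$. The added Laplace exponent is at most

$$t^\sigma\sum_kk^{\xi-1}(tx_k)^{-\sigma}\min(1,2tx_k).$$

Without the factors $k^{\xi-1}$, the sum is bounded uniformly in $t$ by two geometric series, and each term tends to zero as $t\to\infty$. Since $k^{\xi-1}\to0$, the display is $o(t^\sigma)$. Thus $\rho$ is a Lévy measure satisfying (A1). The added part has bounded support, so the moments are finite.

For $\delta\le1$, an interval $(x,(1+\delta)x]$ meets at most two of the added supports. Each contributes at most

$$Cx^{-\sigma}k^{\xi-1}\min(1,k\delta)\le Cx^{-\sigma}\delta^{1-\xi}.$$

The GGP part satisfies (5) with $\alpha=1$, so $\rho$ satisfies it with $\alpha=1-\xi$.

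Now take $n=n_k$ and $r=k^2$. The event $V\ge1-1/k$ has probability $k^{-\xi}$. On this event, every $\omega$ in the support of $\rho_k$ satisfies $|\omega TV-r|\le k$, so $\pi_r(\omega TV)\ge1/(Ck)$ by Stirling's formula. Hence $\rho_k$ contributes to $\lambda_{n,r}$ at least

$$C^{-1}Y\,k^{\xi-1}x_k^{-\sigma}\,k^{-\xi}\,k^{-1}=C^{-1}YT^\sigma r^{-1-\sigma}\ge b\bar K_{n,r}$$

for some fixed $b>0$. By Lemma 3, the GGP part contributes $(1+o(1))\bar K_{n,r}$.

Lemma 2(i) applies to sizes up to $\log n$, and $w_{n,r}\le C\bar K_{n,r}$ by (A1). Therefore $\liminf_k\mu_{n,r}/\bar K_{n,r}\ge1+b$. Since $\mu_{n,r}\to\infty$, we have $K_{n,r}/\mu_{n,r}\to1$ in probability. Together with $K_n\sim\bar K_n$, this gives $\Pr(D_{n_k}(R_{n_k})>b/2)\to1$. ∎

### 8.5 Proof of Proposition 5

Let $\bar m_{n,j}=\mathbb E[m_{n,j}\mid B]\le\omega_jT$. By Rosenthal's inequality, a sum $S$ of independent Bernoulli variables with mean $m$ satisfies $\mathbb E|S-m|^{2l}\le C_l(m+m^l)$ for every integer $l\ge1$. Consequently,

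$$\Pr\big(|m_{n,j}-\bar m_{n,j}|>(\bar m_{n,j}+T)/2\ \big|\ B\big)\le C_lT^{-l}\min(1,\omega_jT)\mathbf 1_{\theta_j\le Y}.$$

By (1), the expected number of such $j$ is at most $C_lnT^{-l}$, which is summable in $n$ for large $l$. Almost surely, there are none for large $n$.

If $\theta_j\le Y/2$, then $\theta_j\le Y_{\lceil n/2\rceil}$, and (6) gives $\bar m_{n,j}\ge T\min(Y,\omega_j)/C$. Let $\Omega(y)=\max\{\omega_j:\theta_j\le y\}$, with $\max\emptyset=0$. Almost surely, for large $n$,

$$C^{-1}\min\{Y,\Omega(Y/2)\}-1\le M_n/T\le2(1+\Omega(Y)).\tag{14}$$

The largest weights in successive unit intervals of $\theta$ are independent, with common tail $1-e^{-\bar\rho(x)}$. Fix $p\ge1$ and apply the two Borel–Cantelli lemmas. Almost surely, $\limsup_{y\to\infty}\Omega(y)/y^{1/p}$ is zero if $\int_1^\infty\omega^p\rho(d\omega)<\infty$, and infinite otherwise. The same holds along $y=Y_n/2$, since $\Omega$ is monotone and $Y_{n+1}/Y_n\to1$.

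By (14), a finite $p$th moment gives $M_n=o(TY^{1/p})$, while an infinite one gives $M_n\ge TY^{1/p}/C$ infinitely often. Taking $p=1$ proves the first assertion.

For the second, the limit $m_{n,j}\sim\omega_jT$ of DCT, applied to any one feature, gives $\liminf M_n/T>0$. Hence $\log M_n/\log n\to1/(1+\xi)$ almost surely exactly when the $p$th moment is finite for every $p\ge1$. ∎
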